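# A Short Proof of the Fattorini–Frankowska Multiplier Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Kuhn–Tucker theorem of Fattorini and Frankowska. The theorem concerns minimization over a complete metric space, with continuous data and an arbitrary closed target set in a Hilbert space. We start from their penalty function, but never differentiate or expand it. Ekeland's principle and the Cauchy–Schwarz inequality lead to one estimate that contains both the multiplier rule and the Clarke transversality condition. Under their finite codimension hypothesis, one test vector in the same estimate bounds the limit multiplier away from zero.

**Key words.** Kuhn–Tucker conditions, Maximum principle, Ekeland's variational principle, Clarke normal cone, Finite codimension.

## 1. Introduction

The data of our problem are a complete metric space $V$, a closed subset $Y$ of a real Hilbert space $E$, and continuous maps $f_0: V\to\mathbb R$ and $f: V\to E$. We look for conditions satisfied by a point $\bar u\in V$ such that

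$$\bar y=f(\bar u)\in Y,\qquad f_0(\bar u)=m=\min\{f_0(u);\ u\in V,\ f(u)\in Y\}. \tag{1.1}$$

In control theory $u$ is a control, $f(u)$ is the endpoint of its trajectory, and $f_0(u)$ is its cost.

Fattorini and Frankowska [FF, Theorems 2.1 and 2.4] constructed a multiplier $(\mu,z)$ for (1.1) as a weak limit of approximate multipliers of norm one. They showed that $z$ is a Clarke normal to $Y$ at $\bar y$, and that $(\mu,z)\ne0$ under a finite codimension hypothesis. From this they derived Pontryagin's principle for a class of semilinear equations. We prove both theorems in full, as Theorems 2.2 and 3.1 below.

Their result extends that of [F1] and is developed further in the book [F2]. Related multiplier rules are obtained from inverse mapping theorems in [Fr], and from subdifferentials of the distance function in [MM]. Convex targets are treated in [LY] and, more recently, in [LLZZ], where the proof again expands a square root penalty and relies on a separate lemma about weak limits.

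We keep the first step of [FF], which applies Ekeland's principle to a penalty function on $V\times Y$. This method goes back to Clarke [C1]. The remaining steps are simplified as follows.

(a) In [FF] the penalty is differentiated along each variation. Here the Cauchy–Schwarz inequality gives a global inequality, (2.9), with no remainder term. To pass to the limit in it we need only the continuity of a unit vector.

(b) In [FF] transversality requires a second perturbation argument. One returns to Ekeland's inequality, chooses steps that are small relative to the vanishing values of the penalty, and expands a square root while the penalty itself varies [FF, (2.17)–(2.18)]. That argument disappears here. The estimate (2.10) holds in every direction, tangent to $Y$ or not, and gives both conclusions.

(c) In [FF] nontriviality rests on a lemma whose proof splits a weakly convergent subsequence into two parts and distinguishes cases [FF, Lemma 2.2]. Here it is a single substitution, which also gives an explicit lower bound for $\|(\mu,z)\|$.

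The devices used have familiar sources. Evaluating a maximizer at the moving point instead of the base point, as we do in (a), occurs in the proof of Danskin's theorem [D], and (2.9) has the form of Minty's variational inequality [M]. The description of tangency through the distance function, used in (b), is Clarke's [C2]. In (c), testing a multiplier against a point of a ball displaced in its own direction is already done in [FF], and treating the finite-dimensional part as a compact error is in the spirit of [F2]. The contribution of this note is the shorter argument obtained by combining them. The step-by-step comparison above is with [FF]; we have not made one with each of the other works cited.

No result of [FF] is assumed. The standard proof of Ekeland's principle is included, so that only elementary facts about metric and Hilbert spaces are taken for granted.

## 2. The Maximum Principle

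We use the definitions of [FF]. Let $y\in Y$. A vector $w$ lies in the *contingent cone* $K_Y(y)$ if $y+h_kw_k\in Y$ for some $h_k\to0+$ and $w_k\to w$. It lies in the *Clarke tangent cone* $C_Y(y)$ if, for all sequences $y^n\to y$ in $Y$ and $h_n\to0+$, there are $w_n\to w$ with $y^n+h_nw_n\in Y$. The *Clarke normal cone* is

$$N_Y(y)=\{z\in E;\ \langle z,w\rangle\le0\ \text{ for all } w\in C_Y(y)\}.$$

We measure the failure of an arbitrary $w\in E$ to be tangent by

$$\tau(y,w)=\liminf_{h\to0+}h^{-1}\operatorname{dist}(y+hw,Y)\le\|w\|.$$

Clearly $\tau(y,w)=0$ for $w\in K_Y(y)$. Moreover,

$$\tau(y^n,w)\to0\qquad\text{if } w\in C_Y(\bar y)\text{ and } y^n\to\bar y\text{ in }Y. \tag{2.1}$$

Indeed, choose $0<h_n<1/n$ with $\tau(y^n,w)\le h_n^{-1}\operatorname{dist}(y^n+h_nw,Y)+1/n$. With $w_n$ as in the definition of $C_Y(\bar y)$, the right side is at most $\|w_n-w\|+1/n$.

Write $g=(f_0,f)$, a map into the Hilbert space $\mathbb R\times E$. The *variation set* $\partial g(u)$ consists of all limits

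$$\lim_{h\to0+}h^{-1}\big(g(v(h))-g(u)\big),\qquad\text{where } v(h)\in V,\ d(v(h),u)\le h. \tag{2.2}$$

It contains $0$. Finally, $\overline{\operatorname{conv}}$ denotes the closed convex hull, and $\liminf Z_n$ is the set of limits of norm convergent sequences whose $n$th term lies in $Z_n$.

**Lemma 2.1** (Ekeland [E]). *Let $F\ge0$ be continuous on a complete metric space $X$, let $\delta>0$, and let $F(x_0)\le\delta^2$. Then there is $x^*\in X$ such that*

$$d(x^*,x_0)\le\delta,\qquad F(x)-F(x^*)\ge-\delta\,d(x,x^*)\quad(x\in X).$$

**Proof.** The set $S(x)=\{x';\ F(x')+\delta d(x',x)\le F(x)\}$ is closed and contains $x$. By the triangle inequality, $S(x')\subset S(x)$ whenever $x'\in S(x)$. Choose $x_{k+1}\in S(x_k)$ with $F(x_{k+1})\le\inf_{S(x_k)}F+2^{-k}$. Every $x\in S(x_{k+1})$ then satisfies $\delta d(x,x_{k+1})\le2^{-k}$, so the nested sets $S(x_k)$ have exactly one common point $x^*$. The two assertions follow from $x^*\in S(x_0)$ and $S(x^*)=\{x^*\}$, respectively. ∎

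**Theorem 2.2.** *Let $V,E,Y,f_0,f$ be as in Section 1, let $\bar u$ satisfy (1.1), and let $\{\delta_n\}$ be any sequence of positive numbers tending to zero. There exist $u^n\in V$, $y^n\in Y$, and $\zeta_n=(\mu_n,z_n)\in\mathbb R\times E$ with*

$$d(u^n,\bar u)+\|y^n-\bar y\|\le\delta_n,\qquad\mu_n\ge0,\qquad\|\zeta_n\|=1, \tag{2.3}$$

*such that, for all $(\eta,\xi)\in\overline{\operatorname{conv}}\,\partial g(u^n)$ and $w\in K_Y(y^n)$,*

$$\mu_n\eta+\langle z_n,\xi-w\rangle\ge-\delta_n(1+\|w\|). \tag{2.4}$$

*Every weak cluster point $\zeta=(\mu,z)$ of $\{\zeta_n\}$ satisfies*

$$\mu\ge0,\qquad z\in N_Y(\bar y), \tag{2.5}$$

$$\mu\eta+\langle z,\xi\rangle\ge0\qquad\text{for all }(\eta,\xi)\in\liminf_{n\to\infty}\overline{\operatorname{conv}}\,\partial g(u^n). \tag{2.6}$$

Cluster points exist because the unit ball is weakly compact. The minus sign in (2.4) is missing from [FF, (2.6)]. This is a misprint, as the choice $(\eta,\xi)=0$, $w=0$ shows; compare [FF, (5.12)].

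**Proof.** Fix $n$. The space $X=V\times Y$ is complete for the sum of the two distances. For $x=(u,y)\in X$ put

$$G(x)=\big(f_0(u)-m+\delta_n^2,\ f(u)-y\big),$$

and let $p(x)$ be $G(x)$ with its first coordinate replaced by the positive part of that coordinate. If $p(x)$ were zero, we would have $f(u)\in Y$ and $f_0(u)<m$, contrary to (1.1). Hence

$$\nu(x)=p(x)/\|p(x)\|$$

is defined and continuous on all of $X$. Its first coordinate is nonnegative, and is zero wherever $G(x)\ne p(x)$. Therefore

$$\langle\nu(x),G(x)\rangle=\|p(x)\|,\qquad\langle\nu(x),G(x')\rangle\le\langle\nu(x),p(x')\rangle\le\|p(x')\| \tag{2.7}$$

for all $x,x'\in X$.

Since $\|p(\bar u,\bar y)\|=\delta_n^2$, Lemma 2.1 gives a point $x^n=(u^n,y^n)$ within $\delta_n$ of $(\bar u,\bar y)$ such that

$$\|p(x)\|-\|p(x^n)\|\ge-\delta_nd(x,x^n)\qquad(x\in X). \tag{2.8}$$

Set $\zeta_n=\nu(x^n)$. Then (2.3) holds, and (2.7)–(2.8) give

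$$\langle\nu(x),\,G(x)-G(x^n)\rangle\ge-\delta_nd(x,x^n)\qquad(x\in X). \tag{2.9}$$

Let $(\eta,\xi)\in\partial g(u^n)$, with $v(h)$ as in (2.2), and let $w\in E$ be *arbitrary*. By the definition of $\tau$, there are $h_k\to0+$ and $w_k\in E$ with $y^n+h_kw_k\in Y$ and $\|w_k-w\|\to\tau(y^n,w)$. Insert $x_k=(v(h_k),\,y^n+h_kw_k)$ in (2.9) and divide by $h_k$:

$$\Big\langle\nu(x_k),\ \frac{g(v(h_k))-g(u^n)}{h_k}-(0,w_k)\Big\rangle\ge-\delta_n(1+\|w_k\|).$$

Replacing $w_k$ by $w$ on both sides costs at most $(1+\delta_n)\|w_k-w\|$. The $w_k$ are bounded, so $x_k\to x^n$ and $\nu(x_k)\to\zeta_n$. Letting $k\to\infty$, we obtain

$$\mu_n\eta+\langle z_n,\xi-w\rangle\ge-\delta_n(1+\|w\|)-(1+\delta_n)\,\tau(y^n,w)\qquad(w\in E). \tag{2.10}$$

For fixed $w$ this inequality defines a closed half-space of pairs $(\eta,\xi)$, so it holds on all of $\overline{\operatorname{conv}}\,\partial g(u^n)$.

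We now read the conclusions off (2.10). For $w\in K_Y(y^n)$ it is (2.4). For $(\eta,\xi)=0$ and $w\in C_Y(\bar y)$ it gives $\limsup\langle z_n,w\rangle\le0$, by (2.1). Thus $\langle z,w\rangle\le0$, and since $\mu_n\ge0$ we have (2.5). Finally, let $(\eta,\xi)$ be the limit of $(\eta^n,\xi^n)\in\overline{\operatorname{conv}}\,\partial g(u^n)$. Taking $w=0$ gives

$$\mu_n\eta+\langle z_n,\xi\rangle\ge-\delta_n-\|(\eta,\xi)-(\eta^n,\xi^n)\|\to0,$$

and (2.6) follows. ∎

## 3. Nontriviality of the Multiplier

Unit vectors may converge weakly to zero, so an additional hypothesis is needed to ensure that $\zeta\ne0$. As in [F1] and [FF], a sequence $\{D_n\}$ of subsets of $\mathbb R\times E$ has *finite codimension* if there is a closed subspace $H$ with $\dim H^\perp<\infty$ such that

$$\bigcap_{n\ge1}\Pi\big(\overline{\operatorname{conv}}\,D_n\big) \tag{3.1}$$

has an interior point relative to $H$. Here $\Pi$ is the orthogonal projection onto $H$. We write $P=I-\Pi$, and $B(0,\rho)$ for the closed ball of radius $\rho$ about the origin of $E$.

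**Theorem 3.1.** *Let $u^n,y^n,\zeta_n$ be as in Theorem 2.2. Suppose that for some $\rho>0$ the sets*

$$\Delta_n=\{0\}\times\overline{\operatorname{conv}}\big(K_Y(y^n)\cap B(0,\rho)\big)-\overline{\operatorname{conv}}\,\partial g(u^n)$$

*satisfy one of the following conditions:*

(a) *$\{\Delta_n\}$ has finite codimension and, for the corresponding $P$, the set $\bigcup_nP(\Delta_n)$ is bounded;*

(b) *$\{\Delta_n\cap B\}$ has finite codimension for some bounded set $B$, for instance a ball.*

*Then every weak cluster point $\zeta=(\mu,z)$ of $\{\zeta_n\}$ is nonzero.*

In [FF, Theorem 2.4], (a) or (b) is assumed for all sequences with $y^n\to\bar y$ and with $u^n\to\bar u$ fast enough. Since $\{\delta_n\}$ in (2.3) is at our disposal, we can make our sequences belong to that class. Theorem 3.1 therefore contains that result.

**Proof.** Let $D_n=\Delta_n$ in case (a) and $D_n=\Delta_n\cap B$ in case (b). In both cases the set (3.1) contains a closed ball of $H$, with center $a$ and radius $r>0$, and there is a constant $M$ such that

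$$\|Pq\|\le M,\qquad\langle\zeta_n,q\rangle\le(1+\rho)\delta_n\qquad(q\in\overline{\operatorname{conv}}\,D_n,\ n\ge1).$$

The second inequality is (2.4) for $\|w\|\le\rho$, extended to closed convex hulls.

Choose $q_n\in\overline{\operatorname{conv}}\,D_n$ with $\Pi q_n=a+r\Pi\zeta_n$. Then $q_n=r\zeta_n+a+P(q_n-r\zeta_n)$, so that

$$(1+\rho)\delta_n\ge\langle\zeta_n,q_n\rangle\ge r+\langle\zeta_n,a\rangle-(M+r)\|P\zeta_n\|.$$

Since $P$ has finite rank, the right side is a weakly continuous function of $\zeta_n$. Hence $0\ge r+\langle\zeta,a\rangle-(M+r)\|P\zeta\|$, and

$$\|\zeta\|\ge\frac{r}{r+M+\|a\|}>0.\qquad∎$$

**Remark 3.2.** The same proofs give the results for the abstract time optimal problem [FF, Theorems 2.5 and 2.6]. There one has complete metric spaces $V_n$, continuous maps $f_n:V_n\to E$ whose ranges miss the closed set $Y$, and points $\bar u^n\in V_n$ with $f_n(\bar u^n)\to\bar y\in Y$. On $V_n\times Y$ take

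$$G(u,y)=p(u,y)=f_n(u)-y,\qquad\delta_n=\|f_n(\bar u^n)-\bar y\|^{1/2},$$

and apply Lemma 2.1 at $(\bar u^n,\bar y)$. The map $p$ has no zeros by hypothesis. Everything from (2.7) onward holds with $f_n$ in place of $g$, with $\bar u^n$ in place of $\bar u$, and with the first coordinate deleted.
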